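\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\ep}{\epsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Elementary Confidence Intervals for\\ Spectral Learning of Rank-One Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overlaps between DNA sequencing reads can be estimated from a binary matrix whose expectation has rank one. Kamath, Baharav and Shomorony proved entrywise confidence intervals for a spectral estimator in this model and built adaptive algorithms on them. Their proof rests on matrix concentration inequalities and the Davis--Kahan theorem. In this note, we give a short proof that uses neither. It has two ingredients. The first is that each entry of the Gram matrix is a count, to which the scalar Chernoff bound applies. The second is that entrywise inequalities between matrices pass to their quadratic forms at nonnegative vectors, which locates the leading singular vector in one line. The proof improves the constant in the exponent and yields the original guarantee for adaptive top-$k$ identification by a union bound.
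\end{abstract}

\section{Introduction}\label{sec:intro}

Aligning every pair of reads in a sequencing dataset is expensive, so pairs are usually screened first by counting min-hash collisions. Some hash functions are more informative than others, just as some workers are more reliable than others in crowdsourcing. \citet{KBS} treat both situations through an $n\times m$ binary matrix $X$ with $\E X=\bu\bv^T$, where $\bu$ describes the items and $\bv$ describes the workers.

To stop spending workers on an item, one needs a confidence interval for its parameter $u_i$. The central result of \cite{KBS}, their Theorem~1, supplies one for a spectral estimator $\hat\bu$. If all parameters are at least $c>0$, then
\begin{equation}\label{eq:original}
\PP(|\hat u_i-u_i|>\ep)\le 3n\exp(-C_1m\ep^2)\qquad\text{for } m\le n,\ 0<\ep<1,
\end{equation}
with an explicit constant $C_1\le c^{10}/576$ (see Appendix~\ref{app:constants}).

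The original proof splits the error into three terms. Two of them require the $\ell_2$ error of a singular vector, once in probability and once in expectation. The Davis--Kahan theorem \cite{DK} reduces these to the tail, the mean and the second moment of $\|X-\E X\|_{op}$, which are then bounded by three matrix Bernstein-type inequalities \cite{Tropp}.

\textbf{Main contributions:}
We prove \eqref{eq:original}, for the same estimator, from the scalar inequalities of Chernoff and Hoeffding alone. No matrix norm appears in the proof, and there is no perturbation theorem or covering argument. The whole spectral analysis is the single line \eqref{eq:chain}. We obtain the constant $c^4/288$ in place of $C_1$, and the prefactor $m+1$ in place of $3n$. We also derive the top-$k$ guarantee \cite[Theorem~2]{KBS} in full.

\textbf{Related work:}
The model, both algorithms below, and the use of Hoeffding's inequality on the held-out row are due to \citet{KBS}. We know of no other proof of \eqref{eq:original}. The closest later analysis we know is that of \citet{JC}, who study a split spectral estimator in a multiple-choice model. It too combines a $\sin\theta$ bound with an operator-norm bound on the noise. Conditioning on one half of the data, as we do, is routine. On its own it would remove the expectation bounds from the original proof, but it would leave both of these tools in place.

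The ideas that replace them have precedents. \citet{VL} avoid the Davis--Kahan theorem by comparing a quadratic objective at its maximiser and at the truth. In crowdsourcing, \citet{ZCZJ} and \citet{BC} use the fact that pairwise worker statistics are rank-one off the diagonal in expectation, and control them by scalar concentration. That common-neighbour counts control the spectrum is a theme of quasi-random graph theory \cite{CGW}. Taking absolute values of a maximiser and comparing nonnegative matrices entrywise are classical devices of Perron--Frobenius theory \cite[Chapter~8]{HJ}. Our contribution is the observation that these simple ideas together give \eqref{eq:original} with no loss.

\textbf{Outline of manuscript:}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:spectral} proves the confidence intervals, and Section~\ref{sec:adaptive} applies them to the adaptive algorithm.

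\section{Rank-One Models}\label{sec:model}

There are $n\ge2$ items and $m\ge1$ workers. We observe a matrix $X\in\{0,1\}^{n\times m}$ with independent entries
\[
X_{i,j}\sim{\rm Ber}(u_iv_j),\qquad u_i,v_j\in[c,1],
\]
where $0<c<1$. The further assumption in \cite{KBS} that the parameters are bounded away from $1$ will not be needed. Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm.

\textbf{One-sided and two-sided errors:}
In the alignment model, read $i$ collides with the reference under hash function $j$ with probability $1-(1-p_i)(1-q_j)$. Here $p_i$ is the overlap and $q_j$ is the rate of spurious collisions. The indicators of \emph{no} collision follow the model above, with $u_i=1-p_i$ and $v_j=1-q_j$. Two-sided errors lead to signed data. They lie outside the statement of \eqref{eq:original}, but a variant of our argument covers them (Appendix~\ref{app:signed}).

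\textbf{Model identifiability:}
The law of $X$ depends only on the product $\bu\bv^T$. As in \cite{KBS}, we fix the scale by taking $\|\bv\|$ to be known.

\section{Spectral Estimators}\label{sec:spectral}

If $\bv$ were known, the matched filter $X_{i,\cdot}\bv/\|\bv\|^2$ would estimate $u_i$ without bias. Algorithm~\ref{alg:spectral} learns the direction of $\bv$ from the half of the rows that does not contain row $i$.

\begin{algorithm}[H]
\caption{Split spectral estimator of \citet{KBS}}\label{alg:spectral}
\begin{algorithmic}[1]
\State \textbf{Input:} $X$ and $\|\bv\|$
\State Divide the rows into fixed sets $A,B$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$, giving submatrices $X_A,X_B$
\State Compute unit leading right singular vectors $\hat\bv_A,\hat\bv_B$ of $X_A,X_B$
\State \textbf{return} $\hat u_i=X_{i,\cdot}\hat\bv_B/\|\bv\|$ for $i\in A$, and $\hat u_i=X_{i,\cdot}\hat\bv_A/\|\bv\|$ for $i\in B$
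\end{algorithmic}
\end{algorithm}

Singular vectors are defined only up to sign, so \eqref{eq:original} presupposes a convention. We orient each of $\hat\bv_A,\hat\bv_B$ so that its entries have a nonnegative sum. Any remaining ties may be broken by any rule that uses only the corresponding half of the data.

\begin{thm}\label{thm:main}
Let $C_0=c^4/288$. For every $i\in\{1,\dots,n\}$ and $0<\ep<1$, the output of Algorithm~\ref{alg:spectral} satisfies
\begin{equation}\label{eq:main}
\PP(|\hat u_i-u_i|\ge\ep)\le(m+1)\exp\left(-C_0\min(m,n)\,\ep^2\right).
\end{equation}
In particular, \eqref{eq:original} holds, since $C_0\ge C_1$ and $m+1\le3n$ when $m\le n$.
\end{thm}

We use two standard facts about a sum $S$ of independent real random variables.
\begin{itemize}
\item \emph{Hoeffding} \cite[Theorem~2]{Hoeffding}. If the summands lie in intervals of lengths $b_j$, then $\PP(|S-\E S|\ge t)\le2\exp(-2t^2/\sum_jb_j^2)$ for $t>0$.
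\item \emph{Chernoff} \cite[Corollary~4.6]{MU}. If the summands take values in $\{0,1\}$, then $\PP(|S-\E S|\ge\delta\,\E S)\le2\exp(-\delta^2\,\E S/3)$ for $0<\delta<1$.
\end{itemize}

Both halves have at least $n/3$ rows, and this is all we use about their sizes, so we may assume $i\in A$. Write
\[
\ba=\bv/\|\bv\|,\qquad \bw=\hat\bv_B,\qquad \rho=\ba^T\bw.
\]
Conditionally on $X_B$, the quantity $\|\bv\|\hat u_i=\sum_jw_jX_{i,j}$ is a sum of independent variables with mean $\|\bv\|u_i\rho$. Since $\sum_jw_j^2=1$ and $\|\bv\|^2\ge c^2m$, Hoeffding's inequality gives, for $\delta>0$,
\begin{equation}\label{eq:noise}
\PP(|\hat u_i-u_i\rho|\ge\delta)\le2\exp(-2c^2m\delta^2).
\end{equation}

It remains to show that the number $\rho$ is close to $1$. For this we compare the Gram matrix of $X_B$ with that of $\E X_B$. Let $\bu_B$ be the restriction of $\bu$ to $B$, and put
\[
G=X_B^TX_B,\qquad s=\|\bu_B\|^2\|\bv\|^2,\qquad M=\|\bu_B\|^2\,\bv\bv^T=s\,\ba\ba^T.
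\]

\begin{lem}\label{lem:rayleigh}
Let $0<\delta<1$, and suppose that
\begin{equation}\label{eq:sandwich}
(1-\delta)M\le G\le(1+\delta)M+\delta sI\qquad\text{entry by entry.}
\end{equation}
Then $1-3\delta\le\rho\le1$.
\end{lem}

\begin{proof}
The vector $\bw$ maximises $\bz^TG\bz$ over unit vectors $\bz$, and all entries of $G$ are positive by \eqref{eq:sandwich}. If $\bw$ had entries of both signs, replacing them by their absolute values would strictly increase $\bw^TG\bw$. By our orientation, $\bw$ is therefore nonnegative, and $0\le\rho\le1$. Since $\ba$ and $\bw$ are both nonnegative, \eqref{eq:sandwich} gives
\begin{equation}\label{eq:chain}
(1-\delta)s\;\le\;\ba^TG\ba\;\le\;\bw^TG\bw\;\le\;(1+\delta)s\rho^2+\delta s\;\le\;(\rho+2\delta)s.
\end{equation}
Dividing by $s$ proves the lemma.
\end{proof}

The entry $G_{j,l}$ counts the rows of $X_B$ that have a $1$ in both column $j$ and column $l$. Applying the Chernoff bound to each count gives the next lemma; the few lines needed are in Appendix~\ref{app:counts}.

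\begin{lem}\label{lem:counts}
If $0<\delta<1$ and $c^4m\delta\ge1$, then \eqref{eq:sandwich} fails with probability at most $m(m+1)\exp(-c^4n\delta^2/9)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\delta=\ep/4$. If $c^4m\delta<1$, the right-hand side of \eqref{eq:main} exceeds $2e^{-1/72}>1$, so assume $c^4m\delta\ge1$. When \eqref{eq:sandwich} holds and $|\hat u_i-u_i\rho|<\delta$, Lemma~\ref{lem:rayleigh} gives $|\hat u_i-u_i|<\delta+3\delta=\ep$. By \eqref{eq:noise} and Lemma~\ref{lem:counts}, the probability $p$ on the left of \eqref{eq:main} thus satisfies
\[
p^2\le p\le2e^{-c^2m\ep^2/8}+m(m+1)e^{-c^4n\ep^2/144}\le(m+1)^2e^{-2C_0\min(m,n)\ep^2}.
\]
Taking square roots gives \eqref{eq:main}.
\end{proof}

\section{From confidence intervals to adaptivity}\label{sec:adaptive}

\subsection{The top-$k$ alignments}

Suppose we wish to find the $k$ largest entries of $\bu$ from at most $T$ responses. Algorithm~\ref{alg:topk} is the version of Sequential Halving \cite{KKS} proposed in \cite{KBS}. Each round recruits new workers, whose parameter vector has entries in $[c,1]$ and known norm. Given the past, their responses follow the model of Section~\ref{sec:model}.

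\begin{algorithm}[H]
\caption{Adaptive top-$k$ algorithm of \citet{KBS}}\label{alg:topk}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$ and $k$
\State $\CI_0\gets\{1,\dots,n\}$, \ $R\gets\lceil\log_2(n/\sqrt T)\rceil$
\For{$r=0,\dots,R-1$}
\State Run Algorithm~\ref{alg:spectral} on $\CI_r$ with $t_r=\lfloor T/(2|\CI_r|R)\rfloor$ new workers
\State $\CI_{r+1}\gets$ the $\lceil|\CI_r|/2\rceil$ items with the largest estimates
\EndFor
\State \textbf{Clean up:} run Algorithm~\ref{alg:spectral} on $\CI_R$ with $t_R=\lfloor T/(2|\CI_R|)\rfloor$ new workers
\State \textbf{return} the $k$ items with the largest estimates
\end{algorithmic}
\end{algorithm}

The halving rounds use at most $T/2$ responses. The other $T/2$ are shared among the items in the clean-up round, as in the analysis of \cite{KBS}. A round with no workers may rank its items arbitrarily.

Order the parameters as $u_{(1)}\ge\dots\ge u_{(n)}$, and assume $u_{(k)}>u_{(k+1)}$ so that the answer is unique. Put $\Delta_j=u_{(k)}-u_{(j)}$ for $j>k$, and $H_2=\max_{j>k}j/\Delta_j^2$.

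\begin{thm}\label{thm:topk}
If $n\log n\le T\le n^2$ and $2k<\sqrt T$, then Algorithm~\ref{alg:topk} fails with probability at most
\begin{equation}\label{eq:topk}
n\exp\left(-\frac{C_1}{64}\,\frac{T}{H_2\log n}\right)+n^2\exp\left(-\frac{C_1}{16}\,\Delta_{k+1}^2\sqrt T\right).
\end{equation}
In particular, a budget in this range gives failure probability at most $\eta\in(0,1)$ once
\[
T\ge\frac{64}{C_1}H_2\log n\,\log\frac{2n}{\eta}+\frac{256}{C_1^2}\,\Delta_{k+1}^{-4}\log^2\frac{2n^2}{\eta}.
\]
\end{thm}

This contains \cite[Theorem~2]{KBS}, where the exponents are the same and the prefactors are $18kn\log n$ and $12n^2$. The proof there follows \cite{KKS} in counting the poor items that overtake a good one and applying Markov's inequality. Ours, in Appendix~\ref{app:topk}, simply requires all the confidence intervals of a round to hold at once.

\subsection{Alignments above a threshold}

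The confidence intervals for the thresholding algorithm \cite[Lemma~3]{KBS} come from inverting the tail bound $(m+n+2)\exp(-C_4\min(m,n)\ep^2)$, where $C_4=c^6/432$. Since $C_0\ge C_4$, Theorem~\ref{thm:main} gives this bound too, for all $m\ge1$, $n\ge2$ and $0<\ep<1$. We do not revisit the budget analysis of that algorithm.

\section{Discussion}

The comparison \eqref{eq:chain} is crude. From entrywise relative errors of size $\delta$, it shows only that $\|\bw-\ba\|=O(\sqrt\delta)$. Inserted into an error bound that is linear in $\|\bw-\ba\|$, such as \cite[Lemma~1]{KBS}, it would give $\ep^4$ in the exponent. However, the conditional bias of the matched filter has magnitude exactly
\[
u_i(1-\rho)=\tfrac12u_i\|\bw-\ba\|^2 .
\]
Because this is quadratic in the error of the singular vector, the crude comparison already gives $\ep^2$. This is why the sharper tools of random matrix theory can be left out.

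\appendix

\section{Proof of Lemma~\ref{lem:counts}}\label{app:counts}

Each $G_{j,l}=\sum_{b\in B}X_{b,j}X_{b,l}$ is a sum of independent $\{0,1\}$-valued variables, and
\[
\E G_{j,l}\ \ge\ \sum_{b\in B}u_b^2v_jv_l\ =\ M_{j,l}\ \ge\ c^4n/3,
\]
where the first inequality is an equality for $j\ne l$. By the Chernoff bound and a union bound over the $m(m+1)/2$ pairs $j\le l$, every entry lies between $1-\delta$ and $1+\delta$ times its mean, except with probability at most $m(m+1)\exp(-c^4n\delta^2/9)$. This gives the lower bound in \eqref{eq:sandwich} everywhere, and the upper bound off the diagonal. On the diagonal, we always have $G_{j,j}\le|B|\le\delta c^4m|B|\le\delta s$. \qed

\section{Proof of Theorem~\ref{thm:topk}}\label{app:topk}

Write $n_r=|\CI_r|=\lceil n/2^r\rceil$. The hypotheses and the definition of $R$ give
\[
H_2\ge n\ge3,\qquad R\le2\log n,\qquad n_r>\sqrt T\ \text{ for }r<R,\qquad k<\sqrt T/2<n_R\le2\sqrt T.
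\]
If $t_r=0$ for some $r<R$, then $T<2nR\le4H_2\log n$. If $t_R=0$, then $\sqrt T<4$. In either case \eqref{eq:topk} exceeds $1$. We may therefore assume that every $t_r\ge1$, so that each floor loses at most a factor of $2$.

Let $0<\Delta<1$, and condition on the rounds before round $r$. By Theorem~\ref{thm:main} and a union bound, the probability that some estimate in round $r$ errs by $\Delta/2$ or more is at most
\begin{equation}\label{eq:round}
2n_rt_r\exp\left(-C_0\min(t_r,n_r)\Delta^2/4\right).
\end{equation}

\textbf{Halving rounds:}
Fix $r<R$ and let $j=n_{r+1}+1$, so that $k<j\le n$. Suppose all errors in round $r$ are below $\Delta_j/2$. Then each top-$k$ item in $\CI_r$ strictly beats every item whose true rank among all $n$ items is $j$ or worse. Only $j-1=n_{r+1}$ items have a better rank than $j$, so no top-$k$ item is eliminated. We have
\[
\Delta_j^2\ge\frac{j}{H_2}\ge\frac{n_r}{2H_2},\qquad \frac{T}{4n_rR}\le t_r\le n_r,\qquad 2n_rt_r\le\frac{n^2}{R}.
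\]
Summing \eqref{eq:round} over $r<R$, the probability $P_e$ that a top-$k$ item is ever eliminated satisfies
\[
P_e^2\le P_e\le n^2\exp\left(-\frac{C_0T}{32RH_2}\right).
\]
Since $C_0\ge2C_1$ and $R\le2\log n$, taking square roots bounds $P_e$ by the first term of \eqref{eq:topk}. If $R=0$, there are no halving rounds and $P_e=0$.

\textbf{Clean-up round:}
If the top $k$ items survive, the output is correct whenever all errors in this round are below $\Delta_{k+1}/2$. Here $t_R\ge T/(4n_R)\ge\sqrt T/8$, $n_R>\sqrt T/2$ and $2n_Rt_R\le n^2$. Hence \eqref{eq:round} is at most $n^2\exp(-C_0\Delta_{k+1}^2\sqrt T/32)$, which is at most the second term of \eqref{eq:topk}.

This proves \eqref{eq:topk}. The stated lower bound on $T$ makes each of its terms at most $\eta/2$. \qed

\section{Constants}\label{app:constants}

The constants of \cite{KBS} are
\[
C_2=\frac{c^4}{48},\quad C_3=\frac4{c^4}+30\sqrt2,\quad C_4=c^2\min\left(\frac1{18},\frac{C_2}9\right),\quad C_1=\min\left(C_4,\Big(\frac{c}{6C_3}\Big)^2\right).
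\]
Thus $C_4=c^6/432$, and $C_3\ge4/c^4$ gives $C_1\le c^{10}/576$. Our constant $C_0=c^4/288$ therefore satisfies $C_0\ge C_4$ and $C_0\ge2C_1$.

\section{Signed observations}\label{app:signed}

This appendix is not needed for Theorems~\ref{thm:main} and~\ref{thm:topk}. Suppose the $X_{i,j}\in[-1,1]$ are independent with means $u_iv_j$, where $c\le|u_i|,|v_j|\le1$. The overall sign is now unidentifiable, so assume that $\hat\bv_A$ and $\hat\bv_B$ are oriented to have nonnegative inner product with $\bv$. We show that \eqref{eq:main} holds with $c^8/300$, which still exceeds $C_1$, in place of $C_0$.

Keep the notation of Section~\ref{sec:spectral} and set $\delta=\ep/5$. As before, the claim is trivial unless $c^4m\delta\ge1$. By Hoeffding's inequality, $|G_{j,l}-M_{j,l}|\le c^4\delta|B|$ for all $j\ne l$, except with probability at most $m^2\exp(-c^8n\delta^2/6)$. The diagonal entries of $G$ and $M$ lie in $[0,|B|]$. On this event, every unit vector $\bz$ satisfies
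\[
|\bz^T(G-M)\bz|\le c^4\delta|B|\Big(\sum_j|z_j|\Big)^2+|B|\le2\delta s.
\]
The chain \eqref{eq:chain} becomes $(1-2\delta)s\le\ba^TG\ba\le\bw^TG\bw\le(\rho^2+2\delta)s$, so $\rho\ge\rho^2\ge1-4\delta$. The right-hand side of \eqref{eq:noise} becomes $2\exp(-c^2m\delta^2/2)$. Therefore
\[
\PP(|\hat u_i-u_i|\ge\ep)\le(m+1)^2\exp\left(-c^8\min(m,n)\ep^2/150\right),
\]
and the claim follows because a probability is at most its square root. \qed

\end{document}
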